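# Loss Networks with Uncertain Time Scales: The Price of Insensitivity and Max–min Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The reward of a coordinate convex admission policy in a loss network depends on the traffic only through the offered loads. The optimal reward also depends on the time scales and distributions of the holding times. We determine how much can be lost by ignoring these, and how little can be recovered when they are uncertain. We assume $M$ classes of Poisson traffic with known loads, an arbitrary finite coordinate convex state space, and a reward that is linear in the numbers of calls.

We first show that the worst-case ratio of the optimal reward to the best coordinate convex reward is $\Theta(\log^2M/\log\log M)$. For equal reward rates it is $\Theta(\log M/\log\log M)$. The worst case is over networks with any number of links, and the same orders give the largest effect that a change of time scales can have on the optimal reward. We then show that in every network the best coordinate convex policy is max-min optimal within a factor $O((\log\log M)^3)$ when the holding-time distributions are unknown. It is exactly max-min optimal when the time scales may depend on the state. As a by-product we obtain the optimal order of the prophet inequality for downward-closed constraints.

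**Keywords:** loss networks; insensitivity; max-min control; dependent transition rates; call admission control; prophet inequalities.

## 1 Introduction

In a loss network, calls of several classes compete for capacity, and each call is either admitted on arrival or lost. With exponential holding times, the best admission policy solves a Markov decision process (MDP). To write down this MDP one must know how fast each class moves, although traffic is usually described only by its offered load.

There is a classical way to avoid the difficulty. A *coordinate convex policy* fixes a downward-closed set of states and admits a call whenever the state would remain in that set. Its stationary distribution has product form and is *insensitive*: it depends on the loads alone [1, 2]. Such policies need not be optimal [3]. This raises two questions. How much reward does insensitivity cost? Could some other policy guarantee much more when only the loads are known?

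Kalyanasundaram, Chong and Shroff [4] formulated sensitivity and max-min problems for MDPs with uncertain rates. They observed that in admission control the rates are *dependent*. For that case they proposed a search among pure policies, and they bounded the reward by dropping the dependence. Knowing the loads but not the time scales is an extreme form of dependence, and dropping it discards all the information. In general, optimal policies under dependent uncertainty need not even be Markov [5].

Earlier guarantees for insensitive admission policies use the structure of the network. For one pool of identical circuits, Levi and Radovanović [6] obtain half of the optimum with a static policy. Elmachtoub and Shi [7] obtain $15/19$ in the corresponding pricing problem with regular valuations, and they also treat certain networks. Aminian, Niazadeh and Nuti [8] construct online selection schemes for structured constraints and apply them to admission control. Comte and Moyal [9] show that a deterministic policy is optimal among balanced policies, which is essentially Proposition 1(a) below. We know of no earlier determination of the price of insensitivity for general networks, and no earlier max-min guarantee of the kind proved here.

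Our contributions are as follows. They hold for Poisson arrivals and linear rewards, with no restriction on the number of links.

- The best coordinate convex policy is within a factor $O(\log^2M/\log\log M)$ even of a clairvoyant controller (Theorem 1).
- This order is attained by the ratio of the optimal rewards under two exponential traffic models with the same loads (Theorem 2). Theorems 1 and 2 match for every bound on the spread of the reward rates.
- If time scales may depend on the state, the best coordinate convex policy is max-min optimal among all policies (Theorem 3).
- Every network has holding-time distributions under which no nonanticipating policy earns more than $O((\log\log M)^3)$ times the best coordinate convex reward. This is so even if the policy knows the distributions (Theorem 4).

The closest results for arbitrary constraints concern prophet inequalities. Rubinstein [10] proved the ratios $O(\log M)$ for values in $\{0,1\}$ and $O(\log^2M)$ for general values. An example of Babaioff, Immorlica and Kleinberg [11] gives the lower bound $\Omega(\log M/\log\log M)$. Rubinstein and Singla [12] showed that $\log^2M$ is necessary up to powers of $\log\log M$. Our lower bound shares with theirs the idea that many cheap decisions can pin down the valuable ones. Corollary 1 removes the remaining $\log\log M$ factors.

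Section 2 states the problems, and Section 3 gives an example. Sections 4 and 5 treat sensitivity, and Sections 6 and 7 treat max-min control. Section 8 contains the application to prophet inequalities.

## 2 Overview and Problem Formulation

There are at most $M$ classes, where $M\ge16$. A state $n$ lists the number of calls of each class. We write $\delta_i$ for the $i$-th unit vector and $|x|$ for the sum of the components of a vector $x$. A set of states is a *down-set*, or is coordinate convex, if it contains every state below any of its members.

The feasible states form a finite down-set $S$ that contains every $\delta_i$. Link capacities with arbitrary routes and bandwidths give such a set. For a set $I$ of classes, $S|I$ denotes the feasible states supported on $I$.

A class-$i$ call earns reward at rate $r_i>0$, and we put $r(n)=\sum_i r_in_i$. Throughput is the case in which $r_i$ is the bandwidth of the call. Let $B\ge1$ be a bound on $\max_i r_i/\min_i r_i$.

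The loads $\rho_i>0$ are known. A *traffic model* $\theta$ gives each class an independent Poisson arrival stream and i.i.d. holding times, such that the arrival rate times the mean holding time is $\rho_i$. The system starts empty. A policy may be randomized and may use the whole past, but not the future. Its reward is the upper limit of the expected reward per unit time. Let $\mathrm{OPT}(\theta)$ be the supremum of this reward over all policies.

For a load vector $\sigma$ and a down-set $G$, put

$$w_\sigma(n)=\prod_i\frac{\sigma_i^{n_i}}{n_i!},\qquad Z_G(\sigma)=\sum_{n\in G}w_\sigma(n).$$

Under every traffic model, the coordinate convex policy of a nonempty down-set $G\subseteq S$ has the long-run distribution $w_\rho/Z_G(\rho)$ on $G$ [1, 2].

For a nonempty down-set $F\subseteq S$, define

$$R(F,\sigma)=\max_G\ \frac1{Z_G(\sigma)}\sum_{n\in G}w_\sigma(n)r(n),$$

where $G$ ranges over the nonempty down-sets in $F$. Let $c(F,\sigma)$ be the same quantity with $|n|$ in place of $r(n)$. We omit $\sigma$ when it equals $\rho$. Thus $R:=R(S)$ is the best coordinate convex reward.

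Let $X$ have independent Poisson components with means $\rho_i$, and put

$$U=E\max\{r(n):n\in S,\ n\le X\}.$$

At any time, the calls in progress are among those that would be present if every call were admitted. The latter have independent Poisson counts with means at most $\rho_i$. Hence $U$ bounds the reward of every controller, including a clairvoyant one.

**Sensitivity analysis problem:** Determine how large $\mathrm{OPT}(\theta)/\mathrm{OPT}(\theta')$ can be for two traffic models. Determine also how large the *price of insensitivity* $\mathrm{OPT}(\theta)/R$ can be.

**Max-min problem:** Let $V^*$ be the supremum over policies of the infimum of the reward over traffic models. Find a policy whose guaranteed reward is close to $V^*$.

The definitions give

$$R\le V^*\le\inf_\theta\mathrm{OPT}(\theta)\le\sup_\theta\mathrm{OPT}(\theta)\le U.\tag{1}$$

The answer to the first problem will be of the order

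$$\Gamma(M,B)=\ln\big(2\min\{B,M\}\big)\,\frac{\ln M}{\ln\ln M}.$$

Unless stated otherwise, the constants in our asymptotic notation are absolute.

## 3 Illustrative Example: A Prefix Network

This section is informal. Its example is a special case of the construction in Section 5.

Take one class for each nonempty word of length at most $g$ over $D$ letters. Two calls may coexist only if the word of one is a proper prefix of the word of the other. Each conflict can be enforced by a link of unit capacity. All reward rates are 1. All loads equal a number $\rho$ for which $g\rho$ is small and $D\rho$ is much larger than $g$.

Suppose that short words have much longer holding times than long words. The controller can then build a chain one letter at a time. At each step it will take any of $D$ classes, so it waits very little, and it earns nearly $g$.

Now reverse the time scales while keeping the loads. The longest word in progress stays for a long time. Meanwhile only its own prefixes can serve as shorter calls, and their total load is at most $g\rho$. No policy earns much more than 1. By (1), no coordinate convex policy earns much more than 1 under *either* model.

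Taking $D$ polynomial in $g$ gives a gap of order $\log M/\log\log M$. We next show that this is the worst possible for equal rewards.

## 4 Sensitivity Analysis: Upper Bound

### 4.1 Partition Function Estimates

The main tool is that the best coordinate convex reward grows at most linearly with the loads. This controls the partition function at all loads.

**Proposition 1** *Let $F\subseteq S$ be a nonempty down-set, and let $\rho$ be any positive load vector.*

*(a) If a distribution $\pi$ on $F$ satisfies*

$$(n_i+1)\pi(n+\delta_i)\le\rho_i\pi(n)\quad\text{for all }n,i,\tag{2}$$

*then its mean reward is at most $R(F,\rho)$.*

*(b) If $t\ge1$ and $0\le\sigma\le t\rho$, then $R(F,\sigma)\le tR(F,\rho)$ and $c(F,\sigma)\le t\,c(F,\rho)$.*

*(c) If $0\le\sigma\le\rho$, $t\ge1$ and $u\ge0$, then*

$$\ln Z_F(t\sigma)\le e^{-u}|\sigma|+(u+t-1)\,c(F,\rho).\tag{3}$$

**Proof:** (a) Condition (2) says that $\pi/w_\rho$ is nonincreasing. Its superlevel sets are down-sets, so $\pi$ is a mixture of coordinate convex distributions.

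(b) Let $\pi$ be a coordinate convex distribution in $F$ for the loads $\sigma$. It satisfies (2) with $\sigma$ in place of $\rho$. Keep each call independently with probability $q=1/t$. The resulting distribution is

$$\pi'(n)=\sum_m\pi(n+m)\,q^{|n|}(1-q)^{|m|}\prod_k\binom{n_k+m_k}{n_k}.$$

Since $(n_i+1)\binom{n_i+m_i+1}{n_i+1}=(n_i+m_i+1)\binom{n_i+m_i}{n_i}$, we get

$$(n_i+1)\pi'(n+\delta_i)\le q\sigma_i\pi'(n)\le\rho_i\pi'(n).$$

The distribution $\pi'$ is supported on $F$ and has $q$ times the mean of $\pi$. Now apply (a).

(c) The derivative of $\ln Z_F(s\sigma)$ with respect to $\ln s$ is the mean of $|n|$ under the weights $w_{s\sigma}$ on $F$. By (b), it is at most $\max\{1,s\}\,c(F,\rho)$. Integrate from $s=e^{-u}$ to $s=t$, and use $\ln Z_F(s\sigma)\le s|\sigma|$ at the lower end. □

### 4.2 Comparison with the Clairvoyant Reward

We first set aside the classes with extreme parameters. Let

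$$I=\{i:\ R/M^2\le r_i\le2R\ \text{ and }\ r_i\rho_i\le2R\}.$$

**Proposition 2** $E\max\{r(n):n\in S|I^c,\ n\le X\}\le6R.$

**Proof:** Fix $n\in S$. A product of binomial distributions, with $n_i$ trials and success odds $\rho_i/n_i$ whenever $n_i>0$, is supported on $S$ and satisfies (2). Its means are $n_i\rho_i/(n_i+\rho_i)$. Therefore

$$\sum_i r_i\min\{\rho_i,n_i\}\le2R.\tag{4}$$

If $r_i\rho_i>2R$, then (4) forces $n_i=\min\{\rho_i,n_i\}$.

If $r_i\rho_i\le2R$ and $r_i<R/M^2$, then for $n\le X$ we use $n_i\le\min\{\rho_i,n_i\}+|X_i-\rho_i|$. Here

$$r_iE|X_i-\rho_i|\le r_i\sqrt{\rho_i}\le\sqrt2R/M.$$

By (4), these two kinds of classes together contribute at most $(2+\sqrt2)R$.

The remaining classes outside $I$ have $r_i>2R$. Consider the policy that admits only these classes, one call at a time. With sums taken over these classes, it shows that

$$\sum r_i\rho_i\le R\Big(1+\sum\rho_i\Big)\le R+\tfrac12\sum r_i\rho_i .$$

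So they contribute at most $2R$. □

Put $J=\lceil2\log_2M\rceil+1$ and $b_j=2^{-j}R$. Divide $I$ into the *bands*

$$I_j=\{i\in I:b_j<r_i\le2b_j\},\qquad 0\le j\le J.$$

Suppose that all reward rates in a set $I'\subseteq I$ are at least $b$. Then $c(S|I')\le R/b$ and $\sum_{i\in I'}\rho_i\le2MR/b$. Hence (3) with $u=\ln2M$ gives

$$\ln Z_{S|I'}(t\rho)\le\frac Rb\,(t+\ln2M),\qquad t\ge1.\tag{5}$$

**Theorem 1** *In every network, $U=O(\Gamma(M,B))\,R$. If all reward rates are equal, then $U\le(1+o(1))\dfrac{\ln M}{\ln\ln M}\,R$ as $M\to\infty$.*

**Proof:** Let $I'$ and $b$ be as above, and put $N=\max\{|n|:n\in S|I',\ n\le X\}$. Since $\Pr(X\ge n)\le w_\rho(n)$, Jensen's inequality gives, for $t>1$,

$$t^{EN}\le E\,t^N\le\sum_{n\in S|I'}t^{|n|}\Pr(X\ge n)\le Z_{S|I'}(t\rho).\tag{6}$$

Take $t=\ln M/\ln\ln M$. By (5),

$$b\,EN\le R\,\frac{t+\ln2M}{\ln t}=(1+o(1))\frac{\ln M}{\ln\ln M}\,R.$$

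For equal rewards, take $I'=I$, let $b$ be the common rate, and add the bound of Proposition 2.

In general, take $I'=I_j$ and $b=b_j$. This band contributes at most $2b_jEN$ to $U$. At most $\min\{J+1,\log_2B+2\}$ bands are nonempty. Sum over them and add the bound of Proposition 2. □

## 5 Sensitivity Analysis: Lower Bound

Theorem 1 pays separately for each band. To show that this is necessary, we stack prefix networks in levels of decreasing reward. The cheap calls carry coded descriptions of the valuable ones.

### 5.1 The Network

Let $M$ be large, and put

$$L=\lfloor\tfrac16\log_2M\rfloor,\qquad H=\min\{L,\,1+\lfloor\log_4B\rfloor\},\qquad D=L^6,\qquad g=\lfloor L/\log_2D\rfloor.$$

Also put $Q=D^g\le2^L$ and $k_0=\lceil\log_2L\rceil$. Note that $Hg=\Omega(\Gamma(M,B))$ and $Hg\le L^2$. In this section every class has the same load $\rho=L^{-2}$.

There are *levels* $j=0,\dots,H-1$, and level $j$ has $4^j$ *rows*. A *message* $x$ assigns a word $x_{j,a}\in\{1,\dots,D\}^g$ to each row $(j,a)$. Write $x_{\le j}$ for its restriction to the levels up to $j$.

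For $1\le k\le\min\{j,k_0\}$, choose a code $C_{j,k}$ that maps $x_{\le j-k}$ to a string of length $4^j$ over an alphabet of size

$$q_k=\big\lceil e\,2^kQ^{2^{1-k}}\big\rceil .$$

We require that the strings of distinct inputs agree in fewer than $A=2^{-k}4^j$ places.

Such a code exists by the greedy argument of Gilbert and Varshamov. There are at most $Q^{2\cdot4^{j-k}}=(Q^{2^{1-k}})^A$ inputs. Each chosen string excludes a fraction at most

$$\binom{4^j}{A}q_k^{-A}\le(e2^k/q_k)^A\le\big(Q^{2^{1-k}}\big)^{-A}$$

of all strings.

The *tag* $\tau_{j,a}(x)$ lists the $a$-th symbols of the strings $C_{j,k}(x_{\le j-k})$ for all these $k$. It depends only on the levels below $j$.

A *position* is a triple $(j,a,\ell)$ with $1\le\ell\le g$, and its *stage* is $s=jg+\ell$. In this position the message $x$ *selects* the tuple

$$\big(j,\ a,\ \text{the first }\ell\text{ letters of }x_{j,a},\ \tau_{j,a}(x)\big).$$

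The classes are the tuples selected by some message. A class of level $j$ has reward rate $4^{-j}$. A state is feasible if it has at most one call of each class and a single message selects all of its calls.

This is a loss network in the usual sense. Give each class a private link of unit capacity. Give each minimal infeasible set of classes a link whose capacity is one less than the size of that set.

The reward ratio is $4^{H-1}\le B$. The number of classes is at most

$$4^H\cdot2Q\cdot\prod_{k\le k_0}q_k\le2^{5L+O(\log^2L)}\le M.$$

A state that fills every position has reward $Hg$.

### 5.2 Two Choices of Time Scales

In both models below, a class of stage $s$ has exponential holding times of rate $\mu_s$ and arrival rate $\rho\mu_s$.

**Proposition 3** *If $\mu_{s+1}=\rho\mu_s/(2M)$ for all $s$, then every policy has reward at most 5.*

**Proof:** In a feasible state, call a position of stage $s$ *forced* if all messages that select the calls of stages greater than $s$ select the same class in that position. We claim that the calls in unforced positions have total reward at most 3.

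In each row, every call except the one with the largest $\ell$ is in a forced position. So each row has at most one call in an unforced position. Let $j_0$ be the lowest level that has such a call. For $j>j_0$, put $k=\min\{j-j_0,k_0\}$.

If $2^{-k}4^j$ or more rows of level $j$ were occupied, their tags would determine $x_{\le j-k}$. This would force every position of level $j_0$. Hence fewer rows are occupied, and the reward in unforced positions is at most

$$1+\sum_{k\ge1}2^{-k}+H2^{-k_0}\le3.$$

Now fix a position of stage $s$, and consider the event that it is both forced and occupied. This event can begin in two ways. The forced class can arrive, which happens at rate $\rho\mu_s$. Alternatively, the calls of later stages can change, which happens at rate at most $2M\mu_{s+1}=\rho\mu_s$. The event ends at rate at least $\mu_s$, so it holds for an expected fraction at most $2\rho$ of the time.

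The reward is therefore at most $3+2\rho Hg\le5$. □

**Proposition 4** *There are rates $\mu_s$ for which some policy has reward at least $Hg/15$.*

**Proof:** Put $T=Hg$, $N=4^H/\rho^2$, $t_s=(N(1+2\rho))^{T-s}$ and $\mu_s=\rho/t_s$. The controller stores a message $x$ and uses the following procedures.

The procedure $\mathrm{Run}(T+1)$ waits for one unit of time. For $s\le T$, the procedure $\mathrm{Run}(s)$ starts with no calls of stages $s$ or later, and repeats two steps $N$ times.

1. For a time $\rho t_s$, each vacant position $(j,a,\ell)$ of stage $s$ accepts a call from any of the $D$ classes whose tag and first $\ell-1$ letters agree with $x$. On acceptance, the $\ell$-th letter of $x_{j,a}$ is changed to match the call.
2. Execute $\mathrm{Run}(s+1)$.

The procedure then waits until all calls of stage $s$ have left. No other calls are admitted.

A change of letter affects only the vacant position itself and positions of later stages, which are empty during Step 1. So $x$ always selects all the calls in progress, and the policy is feasible.

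By downward induction, $\mathrm{Run}(s+1)$ has expected duration at most $t_s$. Indeed $t_T=1$, and the expected duration of $\mathrm{Run}(s)$ is at most

$$N(1+\rho)t_s+4^H/\mu_s=N(1+2\rho)t_s=t_{s-1}.$$

Thus $\mathrm{Run}(1)$ contains $N^T$ unit waits and has expected duration at most $N^T(1+2\rho)^T\le e^2N^T$.

Consider one repetition at stage $s$ and one position of that stage. The position holds a call at some time in Step 1 with probability at least

$$1-\exp(-D\rho\mu_s\cdot\rho t_s)=1-e^{-1}.$$

The expected number of departures from the position during Steps 1 and 2 is at most $\mu_s(1+\rho)t_s\le2\rho$. So it is occupied throughout Step 2 with probability at least $1/2$.

Every unit wait lies inside a Step 2 of every stage, and therefore earns at least $Hg/2$ in expectation. Repeat $\mathrm{Run}(1)$ forever, resetting $x$ each time. By the renewal-reward theorem, the reward is at least $Hg/(2e^2)\ge Hg/15$. □

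**Theorem 2** *For all sufficiently large $M$ and all $B\ge1$, there is a network with at most $M$ classes and reward ratio at most $B$ that has two exponential traffic models $\theta^+,\theta^-$ with the same loads and*

$$\frac{\mathrm{OPT}(\theta^+)}{R}\ge\frac{\mathrm{OPT}(\theta^+)}{\mathrm{OPT}(\theta^-)}=\Omega(\Gamma(M,B)).$$

*Consequently, the worst cases of both ratios in the sensitivity analysis problem are $\Theta(\Gamma(M,B))$.*

**Proof:** Propositions 3 and 4 give a ratio of at least $Hg/75$. The remaining statements follow from (1) and Theorem 1. □

## 6 Max-min Optimal Policy with State-Dependent Time Scales

In this section only, we let the time scales depend on the state. For each pair $n,n+\delta_i\in S$ there is an unknown speed $s_i(n)>0$. Class-$i$ calls arrive in state $n$ at rate $\rho_is_i(n)$. They depart in state $n+\delta_i$ at total rate $(n_i+1)s_i(n)$.

This is a set of dependent rates in the sense of [4], except that it is not compact. Only the ratios of opposite transition rates are known.

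**Theorem 3** *In this model, the best coordinate convex policy earns $R$ for all speeds $s$, and $\inf_s\mathrm{OPT}(s)=R$. This policy is therefore max-min optimal among all policies.*

**Proof:** The first statement follows from detailed balance.

By Proposition 1(a), $R$ is the value of the linear program that maximizes the mean reward over distributions on $S$ satisfying (2). By duality, there are numbers $y_i(n)\ge0$ such that

$$r(n)+\sum_{i:\,n+\delta_i\in S}\rho_iy_i(n)-\sum_{i:\,n_i>0}n_iy_i(n-\delta_i)\le R\qquad\text{for all }n\in S.$$

Use these dual variables as speeds, by setting $s_i(n)=y_i(n)+\varepsilon$. Under every admission decision, the reward rate plus the drift of $|n|$ is then at most $R+\varepsilon|\rho|$. Since $|n|$ is bounded, no policy has reward above $R+\varepsilon|\rho|$. Let $\varepsilon$ tend to zero. □

## 7 Max-min Control with Unknown Holding-Time Distributions

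We return to the traffic models of Section 2. The traffic no longer reacts to the state, so the preceding argument does not apply.

Instead we spread the load of each class over many widely separated time scales. The controller must then decide on a call before it knows whether the call is slow or fast. This makes its conditional acceptance probabilities a martingale across time scales, which limits how much one admission can depend on another. We also make cheap classes slower than valuable ones, so that we need not pay separately for each band.

### 7.1 Combining Cheap and Valuable Classes

**Proposition 5** *Let $F\subseteq S$ be a down-set whose classes are divided into cheap classes, with reward rates at least $b$, and valuable classes. For a state $n\in F$ of cheap calls, let $F^n$ be the set of states $m$ of valuable calls with $n+m\in F$. Let $G\subseteq F$ be a nonempty down-set of cheap states such that $R(F^n)\ge\gamma$ for all $n\in G$. Then*

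$$R(F)\ge\gamma+b\Big(\frac{c(G)}e-\ln Z_{F^0}(\rho)\Big).$$

**Proof:** For a down-set $T$ of valuable states, put

$$f(T)=\sum_{m\in T}w_\rho(m)(r(m)-\gamma).$$

Then $f(T\cup T')+f(T\cap T')=f(T)+f(T')$. So for each $n\in G$, the function $f$ has a largest maximizer $T_n$ among the down-sets in $F^n$. Since $R(F^n)\ge\gamma$, the set $T_n$ is nonempty and $f(T_n)\ge0$.

If $n\le n'$, then $F^{n'}\subseteq F^n$ and $f(T_n\cap T_{n'})\le f(T_{n'})$. Hence $f(T_n\cup T_{n'})\ge f(T_n)$, and so $T_{n'}\subseteq T_n$.

Let $G'\subseteq G$ attain $c(G,\rho/e)$, which is at least $c(G)/e$ by Proposition 1(b). The set $\{n+m:n\in G',\ m\in T_n\}$ is a down-set in $F$. Under its policy, the mean reward of the valuable calls given $n$ is at least $\gamma$.

It remains to count the cheap calls. Consider the convex functions

$$\kappa(z)=\ln\sum_{n\in G'}w_\rho(n)e^{z|n|}Z_{T_n}(\rho),\qquad\kappa_0(z)=\ln\sum_{n\in G'}w_\rho(n)e^{z|n|}.$$

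With $d=\ln Z_{F^0}(\rho)$, they satisfy $\kappa_0\le\kappa\le\kappa_0+d$. The mean number of cheap calls is

$$\kappa'(0)\ge\kappa(0)-\kappa(-1)\ge\kappa_0(0)-\kappa_0(-1)-d\ge\kappa_0'(-1)-d\ge\frac{c(G)}e-d.\qquad\square$$

### 7.2 An Unfavorable Traffic Model

Recall the set $I$ and its bands from Section 4.2. Fix an integer $K$, and give each band $K$ consecutive *slots*. Number the slots $v=1,\dots,(J+1)K$, starting with band $J$ and ending with band 0. Slot $v$ has rate $\mu_v=\zeta^v$, where $\zeta$ is large.

A class $i\in I_j$ has arrival rate $\sum_v\rho_i\mu_v/K$, where the sum is over the slots of band $j$. Each call independently chooses one of these slots with probability proportional to $\mu_v$. Its holding time is then exponential with rate $\mu_v$. Each slot thus carries load $\rho_i/K$ of class $i$. Classes outside $I$ have exponential holding times of mean 1. Call this traffic model $\theta_\zeta$.

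**Proposition 6** *There are random states $Y_v$, each supported on the band of slot $v$, and random variables $A_i\in\{0,1\}$ with the following properties. Write $Y=\sum_vY_v$ and $V=E\,r(Y)$. Let $\mathcal F_v$ be generated by $Y_1,\dots,Y_{v-1}$, and put $a_i(v)=E[A_i\mid\mathcal F_v]$.*

*(a) $Y\in S$, and $\liminf_{\zeta\to\infty}\mathrm{OPT}(\theta_\zeta)\le V+6R$.*

*(b) $E[Y_{v,i}\mid\mathcal F_v]=\rho_ia_i(v)/K$ for every class $i$ in the band of slot $v$.*

*(c) $E\big[|Y_v|\,\mathbf 1\{|Y_v|\ge2\}\big]\le(|\rho|/K)^2$.*

**Proof:** Under any policy, the classes outside $I$ earn at most $6R$ by Proposition 2. The decisions on the other classes form a randomized policy for $S|I$.

Reveal to this controller the slot of each call immediately after its admission. This cannot reduce the optimal reward. The result is a finite unichain MDP, which has an optimal pure stationary policy [13]. In the stationary state of that policy, let $Y_v$ count the calls in slot $v$, and let $A_i$ indicate that a class-$i$ call would be accepted.

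These variables range over a finite set that does not depend on $\zeta$. Take a limit of their joint distribution along a sequence $\zeta\to\infty$. This gives (a).

For (b), let $\chi$ be a function of $Y_1,\dots,Y_{v-1}$. The stationary drift of $\chi Y_{v,i}$ is zero, and transitions in earlier slots have total rate $O(\zeta^{v-1})$. Therefore

$$\zeta^vE\big[\chi\cdot(\rho_iA_i/K-Y_{v,i})\big]=O(\zeta^{v-1}),$$

where the constants may depend on everything except $\zeta$. Divide by $\zeta^v$ and pass to the limit.

Finally, $|Y_v|$ is stochastically dominated by a Poisson variable $P$ of mean $|\rho|/K$. Since $E[P\mathbf 1\{P\ge2\}]\le E[P(P-1)]$, we obtain (c). □

Let $Y^j$ be the part of $Y$ in band $j$, and put

$$p=\big\lceil\log_2\big((J+1)(1+\ln2M)\big)\big\rceil=O(\ln\ln M).$$

**Proposition 7** *For each band $j$ there is a list of at most $J+2$ nonempty down-sets in $S|I_j$, determined by the slots that precede the band. One can choose from each list a random member $G_j$ containing $Y^j$ so that*

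$$\sum_{j=0}^Jb_j\,c(G_j)\le e(p+2)R.$$

**Proof:** Let $S_j$ consist of the states $n$ that are supported on the bands $j,j-p,j-2p,\dots$ and satisfy

$$n+Y^{j+p}+Y^{j+2p}+\cdots\in S.$$

This down-set is determined by the slots that precede band $j$. Put $R_j=R(S_j)\in[0,R]$. For $j<0$, put $S_j=\{0\}$ and $R_j=0$.

Within $S_j$, regard band $j$ as cheap and the other bands as valuable. In the notation of Proposition 5, $S_j^{Y^j}=S_{j-p}$.

Let $\varepsilon=R/(J+1)$. The list for band $j$ consists of the nonempty sets among

$$G_{j,\gamma}=\{n\in S_j|I_j:\ R(S_j^n)\ge\gamma\},\qquad\gamma=0,\varepsilon,\dots,R.$$

They are down-sets, because $S_j^n$ shrinks as $n$ grows. Choose $G_j$ by taking $\gamma$ to be $R_{j-p}$ rounded down to a multiple of $\varepsilon$. Then $Y^j\in G_j$.

The valuable classes have reward rates at least $2^pb_j$. By (5) with $t=1$,

$$b_j\ln Z_{S_j^0}(\rho)\le2^{-p}R(1+\ln2M)\le\varepsilon.$$

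Proposition 5 now gives $b_jc(G_j)/e\le R_j-R_{j-p}+2\varepsilon$. Summing over $j$, the differences telescope to at most $pR$. □

### 7.3 Bounding the Reward

**Theorem 4** *Every network has a traffic model $\theta$, whose holding times are finite mixtures of exponentials, such that*

$$\mathrm{OPT}(\theta)=O\big((\ln\ln M)^3\big)\,R.$$

*Hence the best coordinate convex policy guarantees the max-min value $V^*$ within a factor $O((\ln\ln M)^3)$.*

**Proof:** Put $W=\lceil16\ln(1+\ln M)\rceil$, and let $K\ge2(J+1)|\rho|^2$ be a multiple of $W$. By Proposition 6(a) and (1), it suffices to bound $V$.

For each $i$, the sequence $a_i(v)$ is a martingale with mean $\bar a_i=EA_i$. By Proposition 6(b), $V=\sum_{i\in I}r_i\rho_i\bar a_i$.

Divide the slots of each band into $W$ consecutive *blocks* of equal length. Let $v^\circ$ be the first slot in the block of $v$, and put $y_i(v)=\ln(1/a_i(v))$. A class-$i$ call in slot $v$ is

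- *crowded* if $|Y_v|\ge2$;
- *rare* if $y_i(v^\circ)>\ln M$;
- *irregular* if $y_i(v^\circ)>4$ and $y_i(v)<y_i(v^\circ)/2$;
- *regular* if it is none of these.

We bound the expected reward of each kind.

*Crowded and rare calls.* Since $r_i\le2R$ on $I$, Proposition 6(c) shows that crowded calls earn at most $2R(J+1)|\rho|^2/K\le R$. By Proposition 6(b) and the martingale property, rare calls earn at most $\sum_{i\in I}r_i\rho_i/M\le2R$.

*Irregular calls.* Let $\psi(a)=a\ln(1+y)$, where $y=\ln(1/a)$, and let $\psi(0)=0$. The derivative $\psi'(a)=\ln(1+y)-1/(1+y)$ decreases in $a$. So $\psi$ is concave and nonnegative on $[0,1]$.

For $a_0=e^{-y_0}>0$, the gap between the tangent at $a_0$ and the function is

$$\psi(a_0)+\psi'(a_0)(a-a_0)-\psi(a)=a\ln\frac{1+y_0}{1+y}-\frac{a-a_0}{1+y_0}\ge0.$$

If $y_0>4$ and $y<y_0/2$, this gap is at least $a(\ln\frac53-\frac15)\ge a/4$.

Take $a_0=a_i(v^\circ)$ and $a=a_i(v)$. If $a_0=0$, then $a=0$ almost surely and there is no contribution. The linear term has mean zero, so

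$$E\big[a_i(v)\,\mathbf 1\{y_i(v^\circ)>4,\ y_i(v)<y_i(v^\circ)/2\}\big]\le4\big(E\psi(a_i(v^\circ))-E\psi(a_i(v))\big).$$

The sequence $E\psi(a_i(v))$ is nonincreasing and lies in $[0,\psi(\bar a_i)]$. Sum over the slots, block by block, and use Proposition 6(b). The expected number of irregular class-$i$ calls is then at most $4\rho_i\psi(\bar a_i)/W$.

Since $\psi$ increases on $[0,1/M]$, we have $\psi(a)\le(a+1/M)\ln(1+\ln M)$ on $[0,1]$. By the choice of $W$, irregular calls earn at most $(V+2R)/4$.

*Regular calls.* Fix a block of band $j$, and condition on $\mathcal F_{v^\circ}$. Assign each class of the band with $y_i(v^\circ)\le\ln M$ to the *group* given by the least $h\in\{4,8,16,\dots\}$ with $y_i(v^\circ)\le h$. There are $O(\ln\ln M)$ possible values of $h$.

Fix $h$, and let $I'$ be its group. Let $Y'$ be the state formed by the regular calls of this group in the block, and put

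$$\nu=\sum_{i\in I'}\rho_ia_i(v^\circ)/W .$$

A regular call of the group has $a_i(v)\le e^{1-h/4}$. So, given $\mathcal F_v$, slot $v$ holds a regular call of class $i\in I'$ with probability at most $e^{1-h/4}\rho_i/K$. Regular calls occupy distinct slots, and there are at most $\prod_i(K/W)^{n_i}/n_i!$ ways to assign distinct slots to the calls of a state $n$. A union bound gives

$$\Pr(Y'=n\mid\mathcal F_{v^\circ})\le e^{-h|n|/4}\,w_\sigma(n),$$

where $\sigma_i=e\rho_i/W$ on $I'$ and $\sigma_i=0$ elsewhere.

We have $\sigma\le\rho$. Also $|\sigma|\le e^{h+1}\nu$, because $a_i(v^\circ)\ge e^{-h}$ on $I'$. Let $G$ be a member of the list in Proposition 7. This list is $\mathcal F_{v^\circ}$-measurable. Inequality (3) with $t=1$ and $u=h+4$ gives

$$E\big[e^{h|Y'|/4}\,\mathbf 1\{Y'\in G\}\mid\mathcal F_{v^\circ}\big]\le Z_G(\sigma)\le\exp\Big(\frac\nu{20}+2h\,c(G)\Big).$$

Now $Y'\le Y^j$, so $Y'\in G_j$. Summing over the list and using $h\ge4$, we obtain

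$$E\exp\Big(\frac h4\Big(|Y'|-\frac\nu{20}-8c(G_j)\Big)\Big)\le J+2.$$

By Jensen's inequality,

$$E|Y'|\le\frac{E\nu}{20}+8\,Ec(G_j)+\ln(J+2).\tag{7}$$

Each band has $N=O((\ln\ln M)^2)$ pairs of a block and a group. Over these pairs, the terms $E\nu$ sum to at most $\sum_{i\in I_j}\rho_i\bar a_i$. Multiply (7) by $2b_j$, and sum over pairs and bands. By Proposition 7 and $\sum_jb_j\le2R$, regular calls earn at most

$$\frac V{10}+N\big(16e(p+2)+4\ln(J+2)\big)R.$$

Adding the four contributions gives

$$V\le\Big(\frac14+\frac1{10}\Big)V+O\big((\ln\ln M)^3\big)R,$$

which proves the theorem. □

The bound on $V^*$ remains true if the arrival rates, and hence the mean holding times, are also known. To see this, slow down $\theta$ uniformly until every arrival rate is below its prescribed value. Then make up the difference with calls of zero duration. Neither change affects the optimal reward.

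## 8 Application to Prophet Inequalities

In a prophet problem, $M$ items have independent nonnegative values with known distributions and finite means. A gambler sees them in a fixed order and accepts or rejects each one at once. The accepted set must belong to a given downward-closed family. The *prophet ratio* is the expected value of the best feasible set in hindsight, divided by the expected value obtained by the best gambler.

**Corollary 1** *The worst-case prophet ratio is $\Theta(\log^2M/\log\log M)$. For values in $\{0,1\}$ it is $(1+o(1))\ln M/\ln\ln M$.*

**Proof:** Discard items that are infeasible by themselves or have value zero almost surely.

*Values in $\{0,1\}$.* Let $\rho_i$ be the probability that item $i$ has value 1, and let $S$ be the feasible family. Under a coordinate convex distribution, item $i$ is present with conditional probability at most $\rho_i$ given all other items. The same bound then holds given only the earlier items. The gambler can therefore reproduce this distribution one item at a time, accepting only items of value 1. This connection with online selection also appears in [8].

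The gambler thus earns $c(S)$, and $c(S)\ge\rho_i/2$ for every $i$. Inequality (6) holds unchanged. Together with (3), it bounds the ratio by $(t+\ln2M)/\ln t$. Take $t=\ln M/\ln\ln M$.

For the matching lower bound we use the example of [11]. Form disjoint groups of $k=\lfloor(1-\varepsilon)\ln M/\ln\ln M\rfloor$ items, and allow selection from only one group. Give each item value 1 with probability $1/(k\ln k)$. With probability tending to one, some group has all values equal to 1. The gambler earns at most $1+1/\ln k$. Let $\varepsilon$ tend to zero.

*General values.* The upper bound follows by a standard reduction [10]. Let $\Pi$ be the prophet's expected value. Values below $\Pi/(4M)$ contribute at most $\Pi/4$. A value above $2\Pi$ appears with probability at most $1/2$, so accepting the first such value earns at least half of their expected sum. The remaining values fall into $O(\log M)$ dyadic ranges, and the bound just proved applies to each range.

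For the lower bound, take the classes of Section 5 with $B=M$ as items. Each has value equal to its reward rate with probability $\rho$, and zero otherwise. Present them in decreasing order of stage.

By the proof of Proposition 3, unforced positions give the gambler at most 3. The class in a forced position is fixed before its stage is seen, so forced positions give at most $\rho Hg\le1$ in expectation.

The prophet can instead choose the letters of a message in increasing order of stage. It fills each position with an item of positive value with probability $1-(1-\rho)^D\ge1/2$. The ratio is therefore at least $Hg/8$. □

## 9 Conclusions

We studied admission control with Poisson arrivals and linear rewards when only the offered loads are known. In the worst case over networks with $M$ classes, the loads determine the optimal reward up to a factor $\Theta(\log^2M/\log\log M)$, and this is also the price of insensitivity. In max-min terms, all but a factor $O((\log\log M)^3)$ of the loss is unavoidable for any policy when the holding-time distributions are unknown. All of it is unavoidable when the time scales may depend on the state.

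Three limitations remain. We have no matching lower bound for Theorem 4. The network in Theorem 2 may have exponentially many links when the rewards are unequal. Finally, the linear program in Section 6 finds the best coordinate convex policy in time polynomial in the size of the explicit state space, and we do not give an algorithm that is polynomial in $M$.
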